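# Minimization of SONET ADMs in ring networks with a limited number of wavelengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known approximation algorithms for minimizing SONET add-drop multiplexers (ADMs) in a ring place no limit on the number of wavelengths. We determine the approximability of the problem when at most $W$ wavelengths may be used and a feasible design is given with the input. For both the *arc version* and the *chord version*, the best ratio achievable in polynomial time is exactly 2, unless P = NP. This is the ratio of an arbitrary feasible design. We also let the algorithm use $\lceil(1+\delta)W\rceil$ wavelengths, while comparing it to the best design with $W$ wavelengths. For every sufficiently small fixed $\delta>0$, the ratio $2-\delta/5$ is then achievable, whereas a ratio below $2-O(\delta^{1/3})$ is NP-hard to achieve.

## 1 Introduction

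A SONET/WDM ring consumes two resources. Lightpaths which share a link need different wavelengths, and every wavelength needs an ADM at each vertex where one of its lightpaths terminates. The ADMs determine most of the price, but a fiber carries only a given number of wavelengths. We study how well the first resource can be minimized when the second is limited.

**The arc version.** The input is a multiset $E$ of arcs on a ring with vertices $0,\ldots,n-1$, where $(i,j)$ is the clockwise path from $i$ to $j$. A *design* partitions $E$ into *wavelengths*, each consisting of link-disjoint arcs. A wavelength costs the number of distinct endpoints of its arcs, and a design costs the sum over its wavelengths. We write $\mathrm{OPT}$ for the minimum cost.

Computing $\mathrm{OPT}$ is NP-hard [17], and Amini, Pérennes and Sau [1] proved APX-hardness. The ratio $3/2$ of Călinescu and Wan [6] was improved to $10/7+\varepsilon$ [21], to $98/69$ [10], and by Epstein, Levin and Menahem [11] to $47/34+\varepsilon$.

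**The chord version.** Here $E$ consists of pairs of vertices, and a design also selects one of the two routes of each pair. The ratio $3/2$ of [6] was improved to $10/7$ in [9] and to $7/5+\varepsilon$ in [11].

**Limiting the wavelengths.** Let $\mathrm{OPT}_W$ be the minimum cost of a design with at most $W$ wavelengths. Gerstel, Lin and Sasaki [15] observed that minimizing ADMs can conflict with minimizing wavelengths, and Shalom and Zaks [20] studied the trade-off for splittable all-to-all traffic.

It is NP-complete to decide whether $W$ wavelengths suffice for a set of arcs [14]. To separate this difficulty from that of saving ADMs, we assume that *a design with $W$ wavelengths is part of the input*. This assumption only strengthens our lower bounds. Every design costs between $|E|$ and $2|E|$, so returning the given design is a 2-approximation. A *$(\delta,\rho)$-algorithm* is a polynomial-time algorithm which returns a design with at most $\lceil(1+\delta)W\rceil$ wavelengths and cost at most $\rho\cdot\mathrm{OPT}_W$.

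**Our results.** We prove the following for both versions, where $C$ is an absolute constant.

1. Unless P = NP, there is no $(0,2-\varepsilon)$-algorithm for any $\varepsilon>0$. Moreover, for every sufficiently small fixed $\delta>0$ there is no $(\delta,2-C\delta^{1/3})$-algorithm.
2. For every $0<\delta\le1$ there is a $(\delta,2-\delta/5)$-algorithm.
3. With no complexity assumption, insisting on the minimum number of wavelengths can multiply the number of ADMs by a factor arbitrarily close to 2. For small $\delta$, a factor of $2-C\delta^{1/3}$ can remain when a fraction $\delta$ of extra wavelengths is allowed.

Thus, unless P = NP, every constant ratio below 2 requires a constant fraction of extra wavelengths in the worst case. To our knowledge, this is the first tight inapproximability result for ADM minimization in rings. It does not concern the approximability of $\mathrm{OPT}$ itself.

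Section 2 proves the lower bounds for the arc version. Its main component is a system of arcs with two states that use the same number of wavelengths. In one state nearly every ADM is shared, and in the other nearly none is. Blocking a small fraction of the arcs forces the second state on the entire system. Section 3 treats the chord version, and Section 4 gives the algorithm.

## 2 Lower bounds for the arc version

### 2.1 Preliminaries

A *cycle* is a set of link-disjoint arcs which covers the ring. Its cost equals its number of arcs. "Increasing" always means strictly increasing, products of ordered sets are ordered lexicographically, and distances between words are relative Hamming distances.

An algorithm with spare wavelengths may leave a wavelength idle between two arcs. We control this freedom through monotonicity, and therefore need hard formulas whose incidences respect a linear order. We derive them from three known results.

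**Theorem 1 (Bourgain and Yehudayoff [5])** *There are constants $d_0$ and $\kappa>0$ such that, for every $N$, one can construct in time polynomial in $N$ at most $d_0$ increasing partial maps $\psi$ from $\{1,\ldots,N\}$ to itself with the following property. For every subset $A$, at least $\kappa\min\{|A|,N-|A|\}$ pairs $(\psi,i)$ have exactly one of $i,\psi(i)$ in $A$.*

We call these *expander maps*. The statement follows from the vertex expansion proved in [5] for large $N$. For bounded $N$, the map $i\mapsto i+1$ suffices.

**Theorem 2 (Friedl and Sudan [13])** *There is a constant $c_0$ such that the following holds for every finite field $\mathbb F$ with $|\mathbb F|\ge c_0d$ and every $f:\mathbb F^k\to\mathbb F$. Suppose that the distance of $t\mapsto f(x+ty)$ from the polynomials of degree at most $d$, averaged over $x,y\in\mathbb F^k$, is $\theta\le1/16$. Then $f$ is within $2\theta$ of a polynomial of total degree at most $d$.*

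**Theorem 3 (PCPs of proximity [3, 7])** *For every $\theta>0$ there are a constant $q$ and a polynomial-time algorithm which converts a Boolean circuit into a nonempty list of tests. Each test is a predicate on $q$ fixed positions of the input and of an auxiliary string. Every accepted input passes all tests with some auxiliary string. An input at distance at least $\theta$ from all accepted inputs fails at least half of the tests with every auxiliary string.*

#### 2.1.1 Ordered formulas

An *ordered system* consists of a linearly ordered set of Boolean variables and several *families* of constraints. A family is a linearly ordered set together with increasing maps $\varphi_1,\ldots,\varphi_r$ into the variables. Its member $c$ is an arbitrary predicate on $\varphi_1(c),\ldots,\varphi_r(c)$. The system is *bounded* if the number of families and their arities are at most an absolute constant.

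The next lemma is a tool for which we know no published reference, so we include a proof. Its first two steps follow the standard algebraic construction of PCPs [2, 3, 4]. Its last step is the expander replacement of [19], whose compatibility with monotone maps was used by Dvir and Wigderson [8].

**Lemma 4** *There are a constant $\gamma_0>0$ and a polynomial-time reduction from a 3-CNF formula of size $\nu$ to a bounded ordered system with at least $\nu$ constraints. If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least a fraction $\gamma_0$ of the constraints.*

**Proof.** We may assume that $\nu$ is large.

*Step 1: a test which uses only translations.* Form a grid with a row for each clause and a column for each variable. Label cell $(i,j)$ by two bits: the value of variable $j$, and whether one of the first $j$ variables satisfies clause $i$. Satisfiability is then expressed by conditions on single cells and on adjacent cells, with labels in $\{0,1,2,3\}$.

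Let $h=\lceil\log\nu\rceil$ and $H=\{0,\ldots,h-1\}$, and let $k$ be the least even integer with $h^{k/2}\ge\nu$. Using a Hamiltonian path of the grid $H^{k/2}$ for each axis, embed the cells in $H^k$ so that adjacent cells differ by one of the unit vectors $e_1,\ldots,e_k$. Put $e_0=e_{k+1}=0$ and $d=7kh$. Take a prime $p=\Theta(kd)$ exceeding $c_0d$, $14d$ and $2(k+1)d$, and let $\mathbb F=\mathbb F_p$. Note that $k=O(\log\nu/\log\log\nu)$ and $p=(\log\nu)^{O(1)}$.

For $0\le i\le k$, interpolate a polynomial $P_i(x,a,b)$ of degree less than $h$ in each $x_j$ and at most 3 in each of $a,b$, as follows. For $x\in H^k$, the polynomial $P_i(x,\cdot,\cdot)$ indicates the forbidden pairs of labels at $x,x+e_i$. It is identically zero if there is no condition on this pair. Let $P_{k+1}=a(a-1)(a-2)(a-3)$. The formula is satisfiable if and only if some $A:\mathbb F^k\to\mathbb F$ makes every $P_i(x,A(x),A(x+e_i))$ vanish on $H^k$.

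In the satisfiable case, take $A$ of degree less than $h$ in each variable. Let $V(t)=\prod_{a\in H}(t-a)$. Division by $V(x_1),\ldots,V(x_k)$ gives polynomials $Q_{ij}$ of degree at most $d$ such that
$$P_i(x,A(x),A(x+e_i))=\sum_{j=1}^kV(x_j)Q_{ij}(x)\qquad(0\le i\le k+1).\tag{1}$$
In the unsatisfiable case, for any $A,Q_{ij}$ of degree at most $d$, one of these identities fails somewhere. Its two sides have degree at most $7d$, so (1) holds for less than half of the points $x$.

Fix a curve $c:\mathbb F\to\mathbb F^k$ of degree at most $k+1$ with $c(i)=e_i$. Given a vector-valued table $f=(A,(Q_{ij}))$ and points $x,y$, we perform two checks.

- The *line word* $(f(x+ty))_{t\in\mathbb F}$ must have degree at most $d$.
- The *curve word* $(f(x+c(t)))_{t\in\mathbb F}$ must have degree at most $(k+1)d$, and its entries $0,\ldots,k+1$ must satisfy (1) at $x$.

Let $\eta=1/100$. Call $(x,y)$ *far* if one of these words has distance more than $\eta$ from every word passing its check. We claim that in the unsatisfiable case, at least a fraction $\eta$ of the pairs are far, for every $f$.

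Suppose not. By Theorem 2, every linear combination $\lambda\cdot f$ of the coordinates is within $4\eta$ of a polynomial of degree at most $d$. This polynomial is unique and depends linearly on $\lambda$, since distinct such polynomials have distance more than $12\eta$. It therefore equals $\lambda\cdot g$ for one vector $g$ of polynomials. Averaging over $\lambda$ shows that $f$ is within $8\eta$ of $g$.

By Markov's inequality, the curve words of $f$ and $g$ are within $32\eta$ for at least $3/4$ of the points $x$. Hence, for more than half of the points, the curve word of $g$ is within $33\eta<1/2$ of a passing word. Both words have degree less than $p/2$, so they are equal. Thus $g$ satisfies (1) at more than half of the points, a contradiction.

*Step 2: reading a constant number of bits.* Fix an explicit linear binary code of polynomial length and constant distance $\Delta$. Store the codeword of $f(x)$ in a table entry $M(x)$. The checks depend on $x$ only through the values $V(x_j)$ and the coefficients of $P_i(x,\cdot,\cdot)$. We call these the *data* of $x$.

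Consider a circuit whose input consists of $3p$ codewords of equal length: $p$ for the line word, $p$ for the curve word, and $p$ copies of the encoded data. It verifies this format and performs both checks. Its size is $(\log\nu)^{O(1)}$, and it is the same circuit for all $x,y$.

Given an arbitrary table $M$, define $f$ by decoding each entry to a nearest codeword. For a far pair, the input formed from $M$ and the true data has distance at least $\eta\Delta/6$ from every accepted input. Indeed, an accepted input either has different data, or disagrees with $f$ in more than $\eta p$ entries. In each such entry it has distance at least $\Delta/2$ from $M$.

Apply Theorem 3 with $\theta=\eta\Delta/6$, and store the auxiliary string of $(x,y)$ in an entry $M_y(x)$. For every test $\rho$ in the list we obtain a test $(y,\rho,x)$, with the data bits substituted into its predicate. It reads at most $q$ bits, from $M_y(x)$ and from entries $M(x+s)$. The shifts $s$ and the positions within the entries depend only on $(y,\rho)$. In the satisfiable case all tests can be passed. Otherwise, at least a fraction $\eta/2$ of them fail.

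*Step 3: replacing positions by translations.* Let $\ell=\lceil\sqrt{\log\nu}\rceil$. All entries have polylogarithmic length. Hence, after padding, their bits can be indexed by the $D$-element subsets $S$ of $\{1,\ldots,\ell\}$, for a constant $D$. For an entry $\beta$ and $z\in\mathbb Z^\ell$, put $\hat\beta(z)=\sum_S\beta_S\prod_{i\in S}z_i\bmod2$. Taking finite differences, as in the decoding of Reed–Muller codes, gives
$$\beta_S=\sum_{S'\subseteq S}\hat\beta(z+\mathbf 1_{S'})\bmod 2\qquad\text{for every }z.\tag{2}$$
Define the integer boxes
$$\Omega_0=\{0,\ldots,kp-1\}^k\times\{0,\ldots,\ell-1\}^\ell,\qquad\Omega=\{0,\ldots,(k+1)p-1\}^k\times\{0,\ldots,\ell\}^\ell.$$
They have polynomial size, and $\nu\le|\Omega_0|\le|\Omega|\le e^2|\Omega_0|$. The new tables are maps $\hat M,\hat M_y:\Omega\to\{0,1\}$. Every $\omega=(x,z)\in\Omega_0$ decodes them into tables of Step 2, by
$$M((x+u)\bmod p)_S=\sum_{S'\subseteq S}\hat M(x+u,z+\mathbf 1_{S'})\bmod2,\qquad u\in\{0,\ldots,p-1\}^k,$$
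and likewise for $M_y$. Let $I$ be the set of triples $i=(y,u,\rho)$. The new test $(i,\omega)$ runs the test $(y,\rho,(x+u)\bmod p)$ on the tables decoded by $\omega$.

In the satisfiable case, let $\hat M(x,z)=\hat\beta(z)$ for $\beta=M(x\bmod p)$, and similarly for $\hat M_y$. By (2), all tests pass. In the unsatisfiable case, Step 2 applies to each fixed $\omega$, so at least a fraction $\eta/2$ of the tests fail. After adding dummy queries, the test $(i,\omega)$ reads $q'=q2^D$ positions of $\hat M$ and $q'$ positions of $\hat M_y$. Each position is $\omega$ plus an integer vector which depends only on $i$.

*Step 4: ordering.* For $i\in I$ and $\omega\in\Omega$, introduce variables $v(i,\omega)$ and $v'(i,\omega)$. They serve as private copies of $\hat M(\omega)$ and $\hat M_y(\omega)$ for the index $i$. Order each kind by $(i,\omega)$, with the first kind before the second.

One family consists of the tests $(i,\omega)$, applied to the copies with index $i$. Its maps are increasing, because translations preserve the lexicographic order. For each expander map $\psi$ on $I$, add the family of equalities $v(i,\omega)=v(\psi(i),\omega)$. For each expander map $\psi$ on the pairs $j=(u,\rho)$, add the family $v'(y,j,\omega)=v'(y,\psi(j),\omega)$. This is a bounded ordered system with $O(|I||\Omega_0|)$ constraints, and it is satisfiable if the formula is.

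Otherwise, consider an assignment which violates $t$ equalities, and define every table bit as the majority of its copies. By Theorem 1, at most $t/\kappa$ copies disagree with their majority. Each copy is read by at most $q'$ tests, so at least $\frac\eta2|I||\Omega_0|-q't/\kappa$ tests fail. The total number of violations is therefore $\Omega(|I||\Omega_0|)$. ■

A CNF formula is *$w$-ordered* if its variables are divided into at most $w$ linearly ordered groups, and so are its clauses, subject to two conditions:

- The literals of a clause use variables of distinct groups.
- If clauses $c<c'$ of one group contain variables $x$ and $x'$, respectively, of one group, then $x<x'$.

In particular, a variable occurs in at most $w$ clauses.

**Lemma 5** *There is a constant $w$ such that a 3-CNF formula $\Phi$ of size $\nu$ can be converted in polynomial time into a $w$-ordered formula $\Psi$, with a distinguished variable group $Z$, which has the following properties.*

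1. *$|Z|\ge\nu/w$, and $\Psi$ has at most $w|Z|$ variables and clauses.*
2. *The all-false assignment satisfies $\Psi$.*
3. *If $\Phi$ is satisfiable, then $\Psi$ has a satisfying assignment in which all of $Z$ is true.*
4. *If $\Phi$ is unsatisfiable, then an assignment which violates $t$ clauses makes at most $wt$ variables of $Z$ true.*

**Proof.** List the $N$ constraints of Lemma 4 family by family. Give each constraint $c$ a new *switch* variable $z_c$, and require $c$ only when $z_c$ is true. Add the equalities $z_c=z_{\psi(c)}$ for the expander maps on this list, and delete unused variables. The result is a bounded ordered system, which the all-false assignment satisfies. If $\Phi$ is satisfiable, it can also be satisfied with all switches true.

Suppose that $\Phi$ is unsatisfiable, and that an assignment has $a$ true switches and $t$ violations. Then $t\ge\kappa\min\{a,N-a\}$ and $t\ge\gamma_0N-(N-a)$. If $a\le N/2$, then $a\le t/\kappa$. Otherwise $a\le N\le(1+1/\kappa)t/\gamma_0$.

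Every variable occurs in $O(1)$ constraints. Color the variables greedily with $O(1)$ colors so that distinct variables of a constraint get distinct colors, using separate colors for the switches. The color classes are the variable groups, and $Z$ is a largest class of switches.

Replace each constraint by one clause for each assignment of its variables which violates it. Group the clauses by the family, the colors of $\varphi_1(c),\ldots,\varphi_r(c)$, and the forbidden values of these variables. A constraint contributes at most one clause to a group, so each group inherits the order of its family. The maps $\varphi_j$ are increasing, and hence $\Psi$ has all the required properties for a large constant $w$. ■

### 2.2 The reduction

Fix an integer $m\ge2$, and assume by padding $\Phi$ that $|Z|\ge m$. Constants hidden in $O(\cdot)$ do not depend on $m$.

We represent variables and clauses by disjoint paths in the manner of Even, Itai and Shamir [12]. We absorb unused arcs by an Eulerian completion, as in Vygen [22] and Marx [18]. The two-state system is a triangulated torus, a structure used by Holyer [16] for edge partitions. Here it is laid out on the ring so that its states have very different costs.

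**Notations.** The ring is divided into intervals of vertices called *blocks*. A link between two blocks is a *border*. The blocks form a left, a middle and a right zone, in this order. The first block is $\{0\}$ and the last is $\{n-1\}$.

An *inner arc* leads from a block to a later block. A *return arc* leads from the right zone, over the link $(n-1,0)$, to the left zone. Neither kind has $0$ or $n-1$ as an endpoint. We later add a third kind, the *fillers*.

**Variables and clauses.** Every variable group and every clause group has a *source block* in the left zone and a *sink block* in the right zone. Both are ordered copies of the group. Every variable and every clause has a return arc from its sink copy to its source copy.

For each variable group $X$ and each sign $\sigma\in\{+,-\}$, the middle zone contains a *lane*. A lane is a sequence of pairs of blocks, each block being an ordered copy of $X$. It has one pair for every clause group $Y$, and one extra pair, indexed by $Y=*$.

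For each $x\in X$, we join by inner arcs the successive copies of $x$ in its source block, in the lane, and in its sink block. This is the *$\sigma$-path* of $x$. Its arc between the two blocks of the pair $Y$ is the *gate* $(x,\sigma,Y)$.

For every literal $(x,\sigma)$ of a clause $c\in Y$, add an arc from the source copy of $c$ to the tail of the gate $(x,\sigma,Y)$. Also add an arc from the head of this gate to the sink copy of $c$.

**Tori.** Let $G=\lfloor|Z|/m\rfloor$. Divide the first $mG$ variables of $Z$ into $G$ consecutive runs of length $m$. Each run controls one torus. We add three blocks: $R$ in the left zone, $K$ at the end of the middle zone, and $L$ in the right zone. In each of them, the vertices of the first torus come first, then those of the second, and so on.

A torus has *cells* $u=(a,b)\in\mathbb Z_m^2$. The cell $(a,b)$ lies in row $b$, column $a$ and diagonal $a-b$. Its *coordinates* in these three lines are $a$, $b$ and $-b$, respectively. Each line has its own interval of $m+1$ ring vertices, numbered $0,\ldots,m$. Rows lie in $R$, columns in $K$, and diagonals in $L$.

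In each line, the *entry* of a cell is the vertex in $\{0,\ldots,m-1\}$ congruent to its coordinate modulo $m$. Its *exit* is the congruent vertex in $\{1,\ldots,m\}$. Thus entry and exit coincide, except that coordinate 0 has entry $0$ and exit $m$. Every cell $u=(a,b)$ has three arcs.

- The arc $\alpha(u)$ ends at the column entry of $u$. If $b\ne0$, it starts at the row exit of $u$. If $b=0$, it starts at the row entry of $(a-1,0)$.
- The arc $\beta(u)$ leads from the column exit of $u$ to its diagonal entry.
- The return arc $\gamma(u)$ leads from the diagonal exit of $u$ to its row entry.

Let $z_0,\ldots,z_{m-1}$ be the run controlling the torus. For each $a$, add an arc from the row entry of $(a,0)$ to the tail of the gate $(z_a,+,*)$, and an arc from its head to the column entry of $(a,0)$. These two arcs and the gate form the *detour* of $(a,0)$.

A torus can be placed on $m^2$ wavelengths, one for each cell $u$, in two ways.

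- In the *straight state*, the wavelength of $u$ contains $\gamma(u),\alpha(u),\beta(u)$, except that in row 0 the detour replaces $\alpha(u)$.
- In the *shifted state*, it contains $\gamma(u),\ \alpha(u+(1,0)),\ \beta(u+(1,1))$.

In the straight state each arc starts at or after the end of the preceding one, and the $(m-1)^2$ cells with $a,b\ne0$ give cycles. In the shifted state each arc starts one vertex after the end of the preceding one, except in the interval of row 0, where the two vertices coincide. Both states are therefore feasible, and in both every wavelength covers all borders.

**Fillers and the given design.** Consider a satisfying assignment of $\Psi$. Put the return arc of each variable on one wavelength with its positive path if the variable is false, and with its negative path if it is true. This leaves the gates of true literals free. Put the return arc of each clause on one wavelength with the three-arc path through the gate of one of its true literals. All these wavelengths are cycles, and no arc is used twice.

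Do this for the all-false assignment, and put every torus in the shifted state. Let $U$ be the set of inner arcs left unused, and let $\mathrm{ex}(v)$ be the out-degree minus the in-degree of $v$ in $U$. We add the following fillers:

- $\mathrm{ex}(v)$ arcs $(0,v)$ for each $v$ with $\mathrm{ex}(v)>0$;
- $-\mathrm{ex}(v)$ arcs $(v,n-1)$ for each $v$ with $\mathrm{ex}(v)<0$;
- $F$ arcs $(n-1,0)$, where $F$ is the sum of the positive values $\mathrm{ex}(v)$.

The set $U$ and the first two kinds of fillers form an acyclic graph which is balanced except at $0$ and $n-1$. It splits into $F$ paths from $0$ to $n-1$, and the remaining fillers close them into cycles.

This completes the instance $E$ and the given design. Let $W$ be the number of wavelengths of this design. Each of them covers all borders, so *every border belongs to exactly $W$ arcs*. In particular, $W$ is the minimum possible number of wavelengths.

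The number $B$ of borders is $O(1)$. The inner and return arcs other than those of types $\alpha,\beta,\gamma$ number $O(|Z|)$. They include $U$, and there are at most $3|U|$ fillers. Hence
$$3m^2G\le|E|\le3m^2G+O(mG),\qquad m^2G\le W\le|E|.\tag{3}$$

**Analysis.** We first construct cheap designs.

**Lemma 6** *We always have $\mathrm{OPT}\le(1+O(1/m))|E|$. If $\Phi$ is satisfiable, then also $\mathrm{OPT}_W\le(1+O(1/m))|E|$.*

**Proof.** A design containing the $(m-1)^2$ straight cycles of every torus costs at most $2|E|-3(m-1)^2G$. By (3), this is at most $(1+O(1/m))|E|$. With unlimited wavelengths such a design always exists.

If $\Phi$ is satisfiable, use a satisfying assignment of $\Psi$ in which all of $Z$ is true. The gates of all detours are then free, so every torus can be put in the straight state.

The unused inner arcs have the same values $\mathrm{ex}(v)$ as before. Indeed, each variable and each clause uses a path with the same two ends. In a torus, the $m$ detours replace the $m$ arcs $\alpha(a,0)$, and the two collections have the same starting vertices and the same ending vertices. The unused arcs and the fillers therefore again form $F$ cycles, and the design has $W$ wavelengths. ■

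Now fix an arbitrary design with at most $W+s$ wavelengths. Call a wavelength *good* if it covers all borders. At most $s$ wavelengths miss any given border, so at most $Bs$ wavelengths are not good.

A return arc shares a link with every other return arc and with every filler. Consequently, a good wavelength containing a return arc consists of this arc followed by inner arcs. In this cyclic sequence, *each arc starts in the block where the preceding arc ends, at the same vertex or at a later one*.

**Lemma 7** *If the return arc of a variable lies on a good wavelength, then this wavelength contains one of the two paths of the variable. If the return arc of a clause $c\in Y$ lies on a good wavelength, then this wavelength contains the gate $(x,\sigma,Y)$ of a literal $(x,\sigma)$ of $c$.*

**Proof.** For a variable $x$, the only sequences of blocks leading from its source block to its sink block are its two lanes. All arcs along a lane join copies of the same variable. The variable being visited thus never decreases. It starts at $x$ or above and ends at $x$ or below, so it always equals $x$.

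For a clause $c\in Y$, the wavelength enters some lane at the pair $Y$. It must leave immediately after this pair, since no later block leads to the sink block of $Y$. It therefore uses an arc from a clause $c'$ to a variable $x'$, a gate of a variable $x$, and an arc from a variable $x''$ to a clause $c''$. Here $c''\le c\le c'$ and $x'\le x\le x''$. Since $\Psi$ is ordered, $c''<c'$ would imply $x''<x'$. Hence $c'=c=c''$, and so $x'=x=x''$. ■

Declare a variable false if its return arc lies on a good wavelength containing its positive path, and true otherwise. Call a torus *blocked* if all its controlling variables are false and all its return arcs lie on good wavelengths.

**Lemma 8** *A blocked torus is in the shifted state. In particular, the wavelengths of its return arcs cost at least $6m(m-1)$ in total.*

**Proof.** The wavelength of $\gamma(u)$ passes from $R$ to $K$, either directly or through the pair $*$ of the positive lane of $Z$, and then to $L$. Along each of these blocks the number of the torus is nondecreasing, where variables outside all runs receive the number $G+1$. The arcs between these blocks preserve this number. Since the wavelength returns to the torus of $u$, it never leaves this torus. The gates of its detours are occupied by the false variables. So the wavelength consists of $\gamma(u)$, an arc $\alpha(u')$ and an arc $\beta(u'')$.

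The cell $u'$ is in the row of $u$, and $u''$ is in the column of $u'$ and on the diagonal of $u$. Therefore
$$u'=u+(t(u),0),\qquad u''=u+(t(u),t(u))$$
for some $t(u)\in\mathbb Z_m$. Distinct cells have distinct wavelengths, so $u\mapsto u'$ permutes each row. We show by induction on $b=0,\ldots,m-1$ that $t=1$ on row $b$.

In row 0, the return arcs end at the vertices $0,\ldots,m-1$, and the arcs $\alpha$ start at the same vertices. No wavelength moves backwards, so each continues from the vertex at which it arrives. By the definition of $\alpha$ in row 0, this gives $t=1$.

Suppose that $t=1$ on row $b-1$, and let $u$ be in row $b$. Then $\beta(u)$ lies on the wavelength of $u-(1,1)$, so $t(u)\ne0$. Each of the $m$ wavelengths of row $b$ therefore skips at least one link in the interval of this row. They arrive at the vertices $0,\ldots,m-1$ and leave from $1,\ldots,m$, so they skip exactly $m$ links in total. Each thus skips exactly one link, which means that $t=1$ on row $b$.

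In the shifted state, each wavelength outside row 0 has six distinct endpoints. ■

**Lemma 9** *If $\Phi$ is unsatisfiable, then every design with at most $W+s$ wavelengths costs at least $6m(m-1)(G-O(s))$.*

**Proof.** Suppose that the return arcs of a clause and of all its variables lie on good wavelengths. By Lemma 7, the clause uses the gate of one of its literals. The variable of that literal must then use its path of the opposite sign, so the literal is true.

A wavelength contains at most one return arc, and a variable occurs in at most $w$ clauses. Hence at most $wBs$ clauses are violated. By Lemma 5, at most $w^2Bs$ variables of $Z$ are true. All but at most $(w^2+1)Bs$ tori are therefore blocked, and Lemma 8 gives the bound. ■

**Bounding the approximation ratio.** It remains to choose $m$.

**Theorem 10** *There is an absolute constant $C_1$ such that, for every sufficiently small fixed $\delta>0$, the following two cases of the arc version are NP-hard to distinguish. This holds even if a design with the minimum number $W$ of wavelengths is given.*

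- *(a) Some design with $W$ wavelengths costs at most $(1+C_1\delta^{1/3})|E|$.*
- *(b) Every design with at most $\lceil(1+\delta)W\rceil$ wavelengths costs at least $(2-C_1\delta^{1/3})|E|$.*

**Proof.** Take $m=\lceil\delta^{-1/3}\rceil$, and pad $\Phi$ so that $|Z|\ge m$ and $\delta W\ge1$. If $\Phi$ is satisfiable, then (a) follows from Lemma 6. Otherwise, let $s=\lceil\delta W\rceil$, so that $s\le2\delta W=O(\delta m^2G)$ by (3). By Lemma 9 and (3), every design with at most $W+s$ wavelengths costs at least
$$\bigl(2-O(1/m)-O(\delta m^2)\bigr)|E|=\bigl(2-O(\delta^{1/3})\bigr)|E|.$$
This is (b). ■

## 3 The chord version

We use the same instance and forget the routes. The designs constructed above remain feasible. We need to show that rerouting cannot help much.

**Lemma 11** *Every design for the chords uses at least $W$ wavelengths. A design with at most $W+s$ wavelengths reverses the routes of at most $3s$ arcs.*

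**Proof.** Consider the three borders which separate the zones, one of which is $(n-1,0)$. No inner arc leads from the left zone directly to the right zone, so every inner arc contains at most one of them. The same holds for return arcs and for the arcs $(n-1,0)$. For a filler $(0,v)$, the vertex $v$ starts an inner arc and so is not in the right zone. Similarly, for a filler $(v,n-1)$, the vertex $v$ is not in the left zone.

Thus every arc contains at most one of the three borders, and its reverse route contains at least two. The original total load of these borders is $3W$. If $r$ routes are reversed, it becomes at least $3W+r$. Each wavelength contributes at most 3 to this total, and both claims follow. ■

**Theorem 12** *Theorem 10 also holds for the chord version.*

**Proof.** Case (a) is unchanged. For case (b), take a design with at most $W+s$ wavelengths. Move every reversed chord to a new wavelength of its own, with its original route. By Lemma 11, this gives a design for the arcs with at most $W+4s$ wavelengths, and the cost grows by at most $6s$. By Lemma 9, the original design costs at least $6m(m-1)(G-O(s))$. The calculation in Theorem 10 now applies. ■

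**Corollary 13** *There is an absolute constant $C$ such that the following hold for both versions and every sufficiently small fixed $\delta>0$.*

1. *Unless P = NP, there is no $(\delta,2-C\delta^{1/3})$-algorithm, and no $(0,2-\varepsilon)$-algorithm for any $\varepsilon>0$.*
2. *There are instances, with minimum number of wavelengths $W$, on which every design with at most $\lceil(1+\delta)W\rceil$ wavelengths costs at least $(2-C\delta^{1/3})\,\mathrm{OPT}$.*

**Proof.** The ratio between the bounds in (b) and (a) is greater than $2-3C_1\delta^{1/3}$. For $C\ge3C_1$, a $(\delta,2-C\delta^{1/3})$-algorithm would therefore distinguish the two cases. A $(0,2-\varepsilon)$-algorithm is such an algorithm when $\delta$ is small enough.

For the second part, apply the reduction to any large unsatisfiable formula. Combine (b) with the bound on $\mathrm{OPT}$ in Lemma 6, increasing $C$ if necessary. ■

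## 4 An algorithm for both versions

We now show that every fixed fraction of extra wavelengths does give a ratio below 2. The *saving* of a wavelength is the number of vertices at which two of its arcs meet. A design with total saving $S$ costs $2|E|-S$.

The algorithm performs $\lceil\delta W\rceil$ rounds. In each round it finds a wavelength of maximum saving among the lightpaths not yet moved. It omits any lightpath which meets no other lightpath of this set, and moves the rest to a new wavelength. Lightpaths which are never moved keep their given routes and wavelengths.

A round takes polynomial time. A wavelength either misses a link or is a cycle. In the first case, try every missing link. This fixes the routes, and a dynamic program along the remaining path finds the best set. In the second case, cut the ring at each vertex in turn, and compute a longest path between its two copies in the resulting acyclic graph. For chords, this graph contains both routes. A cycle of at least three arcs cannot use a chord twice, and cycles of two arcs are found directly as pairs of parallel chords.

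**Theorem 14** *For both versions and every $0<\delta\le1$, this is a $(\delta,2-\delta/5)$-algorithm.*

**Proof.** Let $S^*=2|E|-\mathrm{OPT}_W$, and let $S$ be the total saving of the new wavelengths. At most $2S$ lightpaths are moved, and deleting one lightpath from a design lowers its saving by at most 2. Hence, in every round, the unmoved part of an optimal design has saving at least $S^*-4S$. It uses at most $W$ wavelengths, so the round saves at least $(S^*-4S)/W$.

If $S<\delta S^*/5$, then every round saves at least $S^*/(5W)$, which gives $S\ge\delta S^*/5$, a contradiction. Since $0\le S^*\le|E|$, the ratio is at most
$$\frac{2|E|-\delta S^*/5}{2|E|-S^*}\le2-\frac\delta5.\qquad■$$

## 5 Conclusion

Under a limit on the wavelengths, and unless P = NP, the approximation threshold of ADM minimization in rings is 2, with fixed or with free routes. A small fraction $\delta$ of extra wavelengths lowers it by an amount between $\Omega(\delta)$ and $O(\delta^{1/3})$. The correct exponent remains open, as does the threshold when the number of wavelengths is unlimited.
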